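# The Capacity of K-User Deterministic Relay Networks with Relay Messages when the Net Traffic Consists of Rings of Trees and Four-User Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear deterministic network in which $K$ users exchange private messages with each other and with a relay over arbitrary non-reciprocal links. Cancelling opposite rates between each pair of users leaves a directed net traffic graph. For every $K$, we determine which rate tuples are achievable, provided that each block of this graph has at most four users or is a *ring of trees*. The latter means that every user with two or more outgoing arcs in the block lies on all of its directed cycles. The answer is a cycle packing condition. The converse is strong and covers nonlinear and adaptive codes. It rests on a new upper bound, valid for all $K$ and all traffic, which couples uplink and downlink cuts. For $K=4$ the hypothesis always holds, and the capacity region is the one stated by Zewail, Mohasseb, Nafie and El Gamal with one further inequality, which cannot be omitted. Their $K$-user genie bound is the capacity region for all gains exactly when the graph of communicating user pairs has no edge on two cycles.

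## I. Introduction

A relay that serves several users need not decode their messages. It can forward combinations that each destination resolves with the help of its own data. The deterministic model of Avestimehr, Diggavi and Tse [1] removes the noise from this problem and keeps the unequal strengths of the links.

Unequal strengths create a conflict. The combinations that relieve the weak transmitters may differ from those that relieve the weak receivers. A bound that examines one cut at a time cannot detect this.

### A. Related Work

Pairwise XORs achieve the capacity of the multi-pair bidirectional network [3]. Mokhtar et al. [4] introduced the single sided genie bound and detour schemes. Chaaban and Sezgin [5] solved the three-user Y channel. Zewail et al. treated four users with reciprocal gains in [6], and three users with relay messages in [7].

The closest work is [2]. Its main theorem states that the single sided genie bound is the capacity region for four users with relay messages and non-reciprocal gains. It conjectures the same for any number of users. Chaaban and Sezgin [8] later developed cyclic strategies for $K$ users in a MIMO setting and proposed applying them to the deterministic network.

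A downlink with equal gains is an index coding problem. For that problem, cyclic codes are optimal when the traffic has arc-disjoint cycles [9] or is planar [10]. In both cases they meet the acyclic subgraph bound, which is the counterpart of the genie bound. Meng, Chen and Markopoulou [11] used information inequalities to prove that routing is optimal on a class of wired networks.

### B. Considered Scenarios and Contributions

We allow any number of users, any gains, and any relay messages.

- Theorem 1 characterizes achievability when every block of the net traffic graph has at most four users or is a ring of trees. The hypothesis concerns only the differences $R_{ij}-R_{ji}$, so all pairs of users may communicate.
- Theorem 2 is an upper bound for arbitrary traffic. It contains the genie bound and is strictly stronger on some networks.
- Corollary 1 corrects the four-user theorem of [2]. Corollary 2 identifies the communication graphs on which the genie bound is tight for all gains.

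We do not determine the capacity region for arbitrary traffic and arbitrary $K$.

Several tools are borrowed. The cyclic codes come from [5], [8]–[10], and their matrix description from [12]. Treating the uncertainty left by a broadcast as information that circulates on a graph is the guessing game viewpoint [13]. The minimization in Appendix A is a form of the principal extension of polymatroids [14]. The main new ingredient is the coupled bound in Lemma 5.

### C. Outline

Sections II and III give the model and the results. Section IV proves achievability. Section V reduces an arbitrary code to the net traffic graph, and Section VI proves the converse. Section VII gives examples, Section VIII discusses other traffic patterns, and Section IX concludes.

## II. System Model

The users form the set $V=\{1,\dots,K\}$, and node $0$ is a full-duplex relay. User $i$ has integer uplink gain $n_i\ge0$ and integer downlink gain $m_i\ge0$. Signals lie in $\mathbb F_2^q$, where $q$ is the largest gain. With $\mathbf S$ the down-shift matrix, each channel use gives
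$$Y_0=\sum_{i\in V}\mathbf S^{q-n_i}X_i,\qquad Y_i=\mathbf S^{q-m_i}X_0 .$$

For distinct $i,j\in\{0,\dots,K\}$, node $i$ has an independent uniform message $W_{ij}$ of rate $R_{ij}$ for node $j$. Each input may be any function of the node's messages and past outputs. Each node decodes from its outputs and its own messages. A tuple $R$ is *achievable* if the error probability can be made to vanish as the block length $N$ grows.

**Cuts.** Sort the gains as $n^{(1)}\ge\dots\ge n^{(K)}$ and $m^{(1)}\ge\dots\ge m^{(K)}$, breaking ties in any fixed way. Let $S_x$ be $V$ without its $x-1$ strongest uplink users. Let $T_y$ be $V$ without its $y-1$ strongest downlink users.

**Net traffic.** For users $i,j$, put $\sigma_{ij}=\min(R_{ij},R_{ji})$. Let $\sigma(S)$ be the sum of $\sigma_{ij}$ over the unordered pairs in $S$. The *net traffic graph* $D$ has an arc $i\to j$ of weight $\rho_{ij}=R_{ij}-R_{ji}$ whenever this number is positive. We identify directed graphs with their arc sets, and their cycles are always directed. For an arc set $F$, let $\rho(F)$ be its total weight, and let $F[S]$ be its arcs with both ends in $S$.

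The *excess loads* of the cuts are
$$s_x=\sum_{i\in S_x}\sum_{j\ne i}R_{ij}-\sigma(S_x)-n^{(x)},\qquad t_y=\sum_{i\in T_y}\sum_{j\ne i}R_{ji}-\sigma(T_y)-m^{(y)},$$
where $j$ also takes the value $0$.

Let $\tau(S)$ be the least weight of an arc set meeting every cycle of $D[S]$. The maximum of $\sum_{i\text{ before }j}R_{ij}$ over orderings of $S$ is $\sigma(S)+\rho(D[S])-\tau(S)$. The *genie bound* of [2] therefore reads
$$s_x\le\tau(S_x),\qquad t_y\le\tau(T_y),\qquad 1\le x,y\le K. \tag{1}$$

**Blocks.** Delete the arcs of $D$ that lie on no cycle. The *blocks* of $D$ are the maximal 2-connected pieces of what remains, with directions ignored. Each block is strongly connected, and each cycle lies in one block.

A *hub* of a block is a user with at least two outgoing arcs in that block. A block is a *ring of trees* if each of its hubs lies on all of its cycles. We call $R$ *admissible* if every block of $D$ has at most four users or is a ring of trees.

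## III. Main Result

A *packing* assigns weights $f_C\ge0$ to the cycles of $D$ so that $\sum_{C\ni e}f_C\le\rho_e$ for every arc $e$. Write $f[S]$ for the total weight of the cycles whose users all belong to $S$.

**Theorem 1.** *Let $K$ and the gains be arbitrary. A tuple $R$ is achievable if some packing satisfies*
$$f[S_x]\ge s_x,\qquad f[T_y]\ge t_y,\qquad 1\le x,y\le K. \tag{2}$$
*If $R$ is admissible, this condition is also necessary. For an admissible $R$ that violates it, the best probability of decoding all messages correctly decays exponentially in $N$.*

The same packing must serve all $2K$ cuts. The next bound captures this coupling.

Place the users on a circle in any order, and draw each arc of $D$ clockwise from its tail to its head. Let $L_i$ be the set of arcs passing over the $i$th gap between neighbouring users. For an arc $e$, let $x_e$ and $y_e$ be the largest indices with $e\in D[S_{x_e}]$ and $e\in D[T_{y_e}]$.

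**Theorem 2.** *Let $\lambda_x,\mu_y\ge0$. For each gap $i$, let $d_i:\{0,\dots,K\}^2\to[0,\infty)$ be nondecreasing in both arguments, and suppose that for all $x,y$,*
$$\sum_i d_i(x,y)\ \ge\ \varphi(x,y):=\sum_{k=1}^{x}\lambda_k+\sum_{k=1}^{y}\mu_k . \tag{3}$$
*If $R$ is achievable, whether admissible or not, then*
$$\sum_x\lambda_xs_x+\sum_y\mu_yt_y\ \le\ \sum_i\sum_{e\in L_i}\rho_e\,d_i(x_e,y_e). \tag{4}$$

Using one gap and one nonzero multiplier gives (1), since a gap marks the start of a genie order. In (4) this starting point may move around the circle, so we speak of a *rotating genie*.

**Corollary 1.** *Let $K=4$. If $S_2=T_2$, the capacity region is given by (1). Otherwise, write $S_2\cap T_2=\{k,l\}$. The capacity region is then given by (1) together with*
$$s_2+t_2\le|R_{kl}-R_{lk}|. \tag{5}$$

Thus Theorem 1 of [2] is correct when the same user is strongest in both directions. Example 1 shows that it can fail otherwise.

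**Corollary 2.** *Allow messages between users only along the edges of an undirected graph $\Gamma$. Allow all messages to and from the relay.*

1. *Suppose each maximal 2-connected subgraph of $\Gamma$ has at most four users, or at most two users of degree greater than two in that subgraph. Then (2) describes the whole capacity region, for all gains.*
2. *The bound (1) is the capacity region for all gains if and only if no edge of $\Gamma$ lies on two undirected cycles.*

## IV. Achievability

Suppose all $NR_{ij}$ are integers, and stack the message bits in a vector $w$. A *decoding matrix* is a square binary matrix $M$ with rows and columns indexed by these bits. We require the entry of $Mw$ indexed by a bit to be that bit plus a combination of bits originating at its destination.

**Lemma 1.** *Let $M$ be a decoding matrix. Suppose that, for all $x$ and $y$, the columns of the bits sent by $S_x$ have rank at most $Nn^{(x)}$, and the rows of the bits destined to $T_y$ have rank at most $Nm^{(y)}$. Then $R$ is achievable.*

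*Proof.* The column spaces belonging to the sets $S_x$ are nested. Choose a basis in which each is spanned by an initial segment. Number the relay's receive slots over $N$ channel uses from the lowest level upward, so that user $i$ reaches the first $Nn_i$ slots. Each user expands its contribution to $Mw$ in this basis and sends the $k$th coefficient in slot $k$. The rank hypothesis makes this possible. The channel adds the coefficients. After adding its own contribution, the relay knows $Mw$.

Choose a similar basis for the nested row spaces. The relay sends the values of these basis rows at $w$, from its highest level downward. Each user hears enough of them to compute its entries of $Mw$, and then removes its own bits. The relay decodes from its entries in the same way. Pipelining many blocks makes the delay of one block negligible. ∎

Now let $R$ and $f$ be rational and satisfy (2), and choose $N$ to clear denominators. Group the bits into cycles. Use $N\sigma_{ij}$ cycles of length two for each pair of users, and $Nf_C$ copies of each cycle $C$ of $D$. The packing constraints allow each bit to be used at most once.

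For a cycle with consecutive bits $w_1,\dots,w_r$, give $w_k$ the row $w_k+w_{k+1}$, with indices modulo $r$. Give every remaining bit its unit row. The rows of each cycle sum to zero, and so do its columns. Each cycle inside a cut therefore saves one unit of rank for that cut, and (2) gives the hypotheses of Lemma 1.

For a fixed pattern of weak signs of the differences $R_{ij}-R_{ji}$, the feasible pairs $(R,f)$ form a rational polyhedron. Its rational points are dense, and the achievable set is closed. This proves the first assertion of Theorem 1.

## V. The Reduced Network

Throughout Sections V and VI, assume that $R$ has codes of unbounded length with success probability $2^{-o(N)}$. We will prove (4), and we will prove (2) when $R$ is admissible. This also yields the exponential decay in Theorem 1.

### A. Removing the Relay Messages and the Bidirectional Traffic

A *polymatroid* $h$ is a nondecreasing submodular set function with $h(\emptyset)=0$. Put $h(A\mid J)=h(A\cup J)-h(J)$. The chain rule holds, and conditioning cannot increase $h$.

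Let $F_v^-$ and $F_v^+$ be the arcs of $F$ entering and leaving $v$, and let $F_v=F_v^-\cup F_v^+$. Define
$$\Theta_h(F)=h(F)-\sum_v h(F_v^-\mid F_v^+).$$
We write $\Theta_h(F\mid J)$ for the same quantity computed with $h(\cdot\mid J)$.

A *chain* is a sequence $h_1,\dots,h_K$ of polymatroids on a set of arcs such that
$$h_y(\{e\})\le\rho_e,\qquad h_y(A\mid J)\le h_{y+1}(A\mid J)\quad\text{for all }e,A,J. \tag{6}$$

**Lemma 2.** *There is a chain on $D$ such that, for all $x$ and $y$,*
$$s_x\le\Theta_{h_1}\big(D[S_x]\ \big|\ D\setminus D[S_x]\big),\qquad t_y\le\Theta_{h_y}\big(D[T_y]\big).$$

*Proof.* See Appendix A.

**Lemma 3.** *The following hold for every polymatroid $h$.*

(a) *If $L$ meets every cycle of $F$, then $\Theta_h(F)\le h(L)$. In particular, $\Theta_h(F)\le0$ for acyclic $F$.*

(b) *If $F'$ and $F''$ have at most one user in common, then $\Theta_h(F'\cup F'')\le\Theta_h(F')+\Theta_h(F'')$.*

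(c) *If no arc of $F$ leaves a user set $\Omega$, and $F'=F[V\setminus\Omega]$, then $\Theta_h(F)\le\Theta_h(F[\Omega])+\Theta_h(F'\mid F\setminus F')$.*

*Proof.* See Appendix B.

### B. The Structure of a Ring of Trees

Let $B$ be a ring of trees. If it has no hub, it is a single cycle, and we declare one of its users a hub. Fix a cycle $C_0$ and list the hubs along it as $v_1,\dots,v_p$, with indices modulo $p$.

A *route* starts with an arc out of a hub and follows the unique outgoing arcs until it reaches a hub. Every route from $v_k$ ends at $v_{k+1}$. Otherwise, closing it up along $C_0$ would produce a cycle that misses $v_{k+1}$.

Let $V_k$ be the set of non-hubs whose outgoing paths first meet a hub at $v_{k+1}$. These users form a tree directed towards $v_{k+1}$. Every arc entering a user of $V_k$ comes from $V_k\cup\{v_k\}$. The cycles of $B$ are exactly the concatenations of one route from each hub.

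For a user set $S$, call a user of $B[S]$ *live* if it can reach a cycle within $B[S]$, and *dead* otherwise. Let $B\langle S\rangle$ be the set of arcs of $B[S]$ with live heads. It grows with $S$, and $B\langle V\rangle=B$. Since a non-hub has only one outgoing arc,
$$B\langle S\rangle\text{ contains a route whenever it contains the route's first arc.} \tag{7}$$

### C. Separating the Blocks

A *layered system* on an arc set $B$ consists of a chain, nested sets $B=A_1\supseteq\dots\supseteq A_K$ and $B=\hat A_1\supseteq\dots\supseteq\hat A_K$, and real *demands* $s'_x,t'_y$ such that
$$s'_x\le h_1(L\mid B\setminus A_x)\quad\text{whenever }L\subseteq B\text{ meets all cycles of }A_x, \tag{8}$$
$$t'_y\le\Theta_{h_y}(\hat A_y). \tag{9}$$

By Lemmas 2 and 3(a), $D$ carries a layered system with sets $D[S_x]$, $D[T_y]$ and demands $s_x,t_y$.

**Lemma 4.** *Each block $B$ carries a layered system with demands $s^B_x,t^B_y$ such that*
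$$\sum_Bs^B_x\ge s_x,\qquad\sum_Bt^B_y\ge t_y .$$
*Its sets are $A_x=B\langle S_x\rangle$ and $\hat A_y=B\langle T_y\rangle$ if $B$ is a ring of trees. Otherwise they are $A_x=B[S_x]$ and $\hat A_y=B[T_y]$.*

*Proof.* See Appendix C.

Packings in different blocks can be added. To prove (2), it therefore suffices to find in each block a packing that meets the demands of that block.

## VI. The Upper Bound Based on a Rotating Genie

### A. The Joint Uplink and Downlink Bound

**Lemma 5.** *Consider a layered system on $B$ and any circular order of its users. Let $L_i\subseteq B$ be the arcs over gap $i$. Put $x_e=\max\{x:e\in A_x\}$ and $y_e=\max\{y:e\in\hat A_y\}$. For $\lambda,\mu,d_i$ as in Theorem 2, inequality (4) holds with $s'_x,t'_y$ in place of $s_x,t_y$.*

Applying this lemma to $D$ proves Theorem 2.

*Proof.* **Step 1: making (3) an equality.** We construct nondecreasing functions $\ell_i$ with $0\le\ell_i\le d_i$ and $\sum_i\ell_i=\varphi$. Set $\ell_i=0$ at $(0,0)$ and at negative arguments, and proceed in order of increasing $x+y$.

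At $(x,y)$, put $u_i=\max\{\ell_i(x-1,y),\ell_i(x,y-1)\}$. Then $u_i\le d_i(x,y)$. If $x,y\ge1$, monotonicity gives
$$u_i\le\ell_i(x-1,y)+\ell_i(x,y-1)-\ell_i(x-1,y-1),$$
and the right-hand sides sum to $\varphi(x,y)$. On the axes, $\sum_iu_i\le\varphi(x,y)$ is immediate. By (3), we can choose $\ell_i(x,y)\in[u_i,d_i(x,y)]$ with sum $\varphi(x,y)$.

**Step 2: comparing downlink levels.** Put $A_0=\hat A_0=B$, $A_{K+1}=\hat A_{K+1}=\emptyset$, $h_0=h_1$ and $h_{K+1}=h_K$. For $0\le x,y\le K+1$, define
$$c_i(x,y)=h_y\big(L_i\cap\hat A_y\ \big|\ \hat A_y\setminus A_x\big),\qquad Q_i(x,y)=\rho\big(L_i\cap A_x\cap\hat A_y\big).$$
Both vanish when either argument is $K+1$.

Only the arcs of $L_i\cap A_x\cap\hat A_y$ contribute to $c_i(x,y)$. Bound those outside $\hat A_{y+1}$ by their weights. For the others, reduce the conditioning set to $\hat A_{y+1}\setminus A_x$ and apply (6). This gives
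$$c_i(x,y)-c_i(x,y+1)\le Q_i(x,y)-Q_i(x,y+1). \tag{10}$$

**Step 3: rotating within one downlink level.** Fix $1\le y\le K$, and write $h=h_y$, $F=\hat A_y$ and $M_i=L_i\cap F$. With gap indices taken cyclically, define for $U\subseteq F$
$$\Psi(U)=h(F\mid U)-\sum_ih(M_i\mid M_{i+1}\cup U).$$
If user $z$ lies between gaps $i$ and $i+1$, then $M_i\setminus M_{i+1}\subseteq F_z^-$ and $F_z^+\subseteq M_{i+1}$. Hence $\Psi(\emptyset)\ge\Theta_h(F)\ge t'_y$. Also $\Psi(F)=0$.

Consider adding one arc $e\in F$ to $U$, and put
$$\omega(A)=h(A\mid U)-h(A\mid U\cup\{e\})=h(\{e\}\mid U)-h(\{e\}\mid U\cup A).$$
The second expression shows that $\omega$ is nondecreasing, and that $\omega(A)=\omega(F)$ whenever $e\in A$. We have
$$\Psi(U)-\Psi(U\cup\{e\})=\omega(F)-\sum_k\big[\omega(M_k\cup M_{k+1})-\omega(M_{k+1})\big].$$
Each bracket is nonnegative and is at least $\omega(M_k)-\omega(M_{k+1})$.

Choose a gap $j$ with $e\in M_j$, and let $i$ be any gap. The brackets encountered on the way from $j$ to $i$ sum to at least $\omega(M_j)-\omega(M_i)=\omega(F)-\omega(M_i)$. Therefore, for every $i$,
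$$\Psi(U)-\Psi(U\cup\{e\})\le h(M_i\mid U)-h(M_i\mid U\cup\{e\}).$$
Define $\gamma(x,y)=\Psi(F\setminus A_x)-\Psi(F\setminus A_{x+1})$. Adding arcs one at a time yields
$$\gamma(x,y)\le c_i(x,y)-c_i(x+1,y)\ \text{ for every }i,\qquad\sum_{x=0}^K\gamma(x,y)\ge t'_y . \tag{11}$$

**Step 4: summing.** For a function $G$ that vanishes when either argument is $K+1$, put
$$\langle\ell,G\rangle=\sum_{x,y=0}^K\ell(x,y)\big[G(x,y)-G(x+1,y)-G(x,y+1)+G(x+1,y+1)\big].$$
Summation by parts in $x$ and in $y$ gives, respectively,
$$\langle\ell,G\rangle=\sum_{x,y=0}^K\big[\ell(x,y)-\ell(x-1,y)\big]\big[G(x,y)-G(x,y+1)\big], \tag{12}$$
$$\langle\ell,G\rangle=\sum_{x,y=0}^K\big[\ell(x,y)-\ell(x,y-1)\big]\big[G(x,y)-G(x+1,y)\big]. \tag{13}$$
From $\ell_i\le d_i$, (10) and (12),
$$\sum_{e\in L_i}\rho_ed_i(x_e,y_e)\ge\sum_{e\in L_i}\rho_e\ell_i(x_e,y_e)=\langle\ell_i,Q_i\rangle\ge\langle\ell_i,c_i\rangle .$$

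Expand the last quantity by (13) and sum over $i$. For $y\ge1$, the nonnegative increments $\ell_i(x,y)-\ell_i(x,y-1)$ sum over $i$ to $\mu_y$. By (11), the terms with this $y$ contribute at least $\mu_yt'_y$.

After another summation by parts, the terms with $y=0$ equal
$$\sum_i\sum_{x=1}^K\big[\ell_i(x,0)-\ell_i(x-1,0)\big]\,c_i(x,0).$$
Every cycle winds around the circle, so each $L_i$ meets every cycle. Thus $c_i(x,0)\ge s'_x$ by (8), and these terms contribute at least $\sum_x\lambda_xs'_x$. ∎

### B. Tightness for Rings of Trees

Let $B$ be a ring of trees, and suppose that no packing in $B$ meets its demands. By Farkas' lemma, there are multipliers $\lambda_x,\mu_y\ge0$ and arc lengths $\xi_e\ge0$ such that
$$\sum_{e\in C}\xi_e\ge\sum_{x:\,C\subseteq B[S_x]}\lambda_x+\sum_{y:\,C\subseteq B[T_y]}\mu_y\quad\text{for every cycle }C\text{ of }B, \tag{14}$$
$$\sum_{e\in B}\rho_e\xi_e<\sum_x\lambda_xs^B_x+\sum_y\mu_yt^B_y. \tag{15}$$

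Choose $\Lambda$ larger than $\varphi(K,K)$ and than every route length. Let $g_k(x,y)$ be the least length of a route from $v_k$ contained in $A_x\cap\hat A_y$, or $\Lambda$ if there is none. Each $g_k$ is nondecreasing. If all hubs have such routes, the shortest ones concatenate to a cycle in $A_x\cap\hat A_y$, to which (14) applies. In all cases, therefore, $\sum_kg_k\ge\varphi$.

For $z\in V_k$, let $\pi_k(z)$ be the length of the path from $z$ to $v_{k+1}$. Place the users on the circle in the order
$$v_1,\ V_1,\ v_2,\ V_2,\ \dots,\ v_p,\ V_p .$$
Within $V_k$, sort by decreasing $\pi_k$, breaking ties by decreasing number of arcs to $v_{k+1}$. Every route from $v_k$ then runs clockwise within the stretch from $v_k$ to $v_{k+1}$. Extend $\pi_k$ by the value $\Lambda$ at the start of this stretch and $0$ at its end.

For the gap $i$ between consecutive users $z,z'$ of stretch $k$, define
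$$d_i(x,y)=\text{length of }\ [\pi_k(z'),\pi_k(z)]\cap[0,g_k(x,y)].$$
These functions are nondecreasing, and those of stretch $k$ sum to $g_k$. Hence (3) holds.

For an arc $e=(z\to z')$ in stretch $k$, the coefficient of $\rho_e$ in (4) is the length of $[\pi_k(z'),\pi_k(z)]\cap[0,g_k(x_e,y_e)]$. We check that it is at most $\xi_e$.

- If $z$ is not a hub, then $\pi_k(z)-\pi_k(z')=\xi_e$.
- If $z=v_k$, then by (7) the route starting with $e$ lies in $A_{x_e}\cap\hat A_{y_e}$. Hence $g_k(x_e,y_e)\le\xi_e+\pi_k(z')$.

Lemma 5 now contradicts (15), so the required packing exists.

### C. Tightness for Blocks with at Most Four Users

A block with at most one hub is a ring of trees, because a cycle that avoided the hub would have no exit. A block with two hubs has at least two more arcs than users. With at most four users, it must be the strongly connected tournament on four vertices, which is unique up to relabelling.

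Name its arcs $au,av,uv,ub,vb,ba$. Its cycles are
$$C_u=(a,u,b),\qquad C_v=(a,v,b),\qquad C_{uv}=(a,u,v,b).$$
By (6), (8), (9) and Lemma 3(a), each demand is at most the weight of any arc set meeting all cycles of the block inside its cut. In particular, the demand of a cut containing no cycle is nonpositive.

Let $\kappa_u$ be the maximum of $0$ and the demands of the cuts that meet the block in exactly $\{a,b,u\}$. Define $\kappa_v$ likewise. Then
$$\kappa_u\le\min(\rho_{au},\rho_{ub}),\qquad\kappa_v\le\min(\rho_{av},\rho_{vb}),\qquad\kappa_u+\kappa_v\le\rho_{ba}. \tag{16}$$

Only the last inequality needs proof, and only when both terms are positive. The two cuts are then not nested, so the two demands are some $s^B_{x_0}$ and some $t^B_{y_0}$. Apply Lemma 5 with the order $a,u,v,b$, with $\lambda_{x_0}=\mu_{y_0}=1$, and with all other multipliers zero. Use two gaps:

- The gap before $a$ carries only $ba$. Give it the indicator of "$x\ge x_0$ or $y\ge y_0$".
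- The gap after $a$ carries $au$ and $av$. Give it the indicator of "$x\ge x_0$ and $y\ge y_0$".

Neither $au$ nor $av$ lies inside both cuts, so the right side of (4) is $\rho_{ba}$. This proves (16).

By (16), the weights $\kappa_u$ on $C_u$ and $\kappa_v$ on $C_v$ form a packing. Raise these two weights in turn as far as possible. We now find a set $L$ of saturated arcs that meets every cycle, and meets each cycle of positive weight exactly once.

- If $ba$ is saturated, take $L=\{ba\}$.
- Otherwise, each of $C_u$ and $C_v$ has another saturated arc. If these two arcs can be chosen to include $au$ or $vb$, let them form $L$.
- In the remaining case, $ub$ and $av$ are saturated. Raise the weight of $C_{uv}$ until $ba$, $au$, $uv$ or $vb$ is saturated. Take $L=\{ba\}$, $\{au,av\}$, $\{av,uv,ub\}$ or $\{ub,vb\}$, respectively.

The packing has total weight $\rho(L)$, so it also meets the demands of the cuts containing the whole block. This completes the proof of Theorem 1. ∎

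### D. Proofs of the Corollaries

*Corollary 1.* Every four-user tuple is admissible. Condition (2) implies (1), since $f[S]\le\tau(S)$. If $S_2\ne T_2$, cycles inside these two sets are distinct triangles, and each uses the net arc between $k$ and $l$. Thus (2) also implies (5).

Conversely, complete $D$ to a tournament with arcs of weight zero. If it is not strongly connected, it has at most one cycle, and the largest weight on that cycle gives $f[S]=\tau(S)$ for all $S$. Otherwise, use the construction of Section VI-C with demands $s_x,t_y$. It needs only (1) and the last inequality of (16). When $\kappa_u$ and $\kappa_v$ are both positive, that inequality is (5). ∎

*Corollary 2.* In a 2-connected graph that is not a cycle, every cycle contains at least two vertices of degree greater than two. A hub has degree greater than two. Under the hypothesis of part 1, every tuple is therefore admissible.

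If no edge of $\Gamma$ lies on two cycles, the cycles of $D$ are arc-disjoint. Giving each its largest weight yields $f[S]=\tau(S)$ for all $S$, so (1) is achievable.

Otherwise, $\Gamma$ contains three internally disjoint paths between two users $a$ and $b$. Two of these paths have interior users, say $u$ on one and $v$ on the other. Assign unit rates along these two paths from $a$ to $b$, and along the third from $b$ to $a$. Let $r$ be the number of arcs used. Set $n_u=m_v=r-1$ and all other gains to $r-2$.

Every positive excess load equals $1$ and belongs to a cut that contains a cycle, so (1) holds. However, $s_2=t_2=1$ requires unit weight on both cycles, which share the return path. The tuple is admissible, so Theorem 1 shows that it is not achievable. ∎

## VII. Numerical Examples

Rates that are not listed are zero.

### A. Example 1: Inequality (5) Is Needed

Take
$$(n_1,\dots,n_4)=(4,1,2,3),\qquad(m_1,\dots,m_4)=(1,4,3,2),$$
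$$R_{34}=R_{42}=R_{23}=R_{41}=R_{13}=1 .$$
Then $S_2=\{2,3,4\}$, $T_2=\{1,3,4\}$, and $(s_x)=(t_y)=(1,1,0,0)$. Each of $S_2$ and $T_2$ contains a triangle, so all inequalities of [2, Theorem 1] hold.

But $s_2+t_2=2>1=|R_{34}-R_{43}|$, so the tuple is not achievable. The uplink needs $W_{34}$ in one triangle, and the downlink needs it in the other.

The argument in [2, Appendix B] uses the identity $\lambda=\beta_1+\gamma_1$, in the notation of that paper. In this example $\lambda=1$ and $\beta_1=\gamma_1=0$.

### B. Example 2: Arbitrarily Many Cuts Interact

Fix $r\ge1$. Take users $a,b$ and $u_k,v_k$ for $0\le k\le r$, with unit rates on $a\to u_k\to b$ and on $b\to v_k\to a$. This is a ring of trees with hubs $a$ and $b$.

Give $u_k$ and $v_k$ uplink gain $3r+3-k$, and give the hubs uplink gain $2r+3$. Let $T$ consist of the hubs, the $u_k$ with $k$ odd, and the $v_k$ with $k$ even. Give the users of $T$ downlink gain $3r+2$, and the others $3r+3$.

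A packing is a nonnegative matrix $(f_{kl})$ with row and column sums at most $1$, where $f_{kl}$ weights the cycle $(a,u_k,b,v_l)$. Among cuts with equal gain, only the largest matters. Condition (2) becomes
$$\sum_{k,l\ge j}f_{kl}\ge r-j+1\quad(0\le j\le r),\qquad\sum_{k\text{ odd},\ l\text{ even}}f_{kl}\ge1 .$$
Each inequality is feasible by itself, so (1) holds. The first family forces $f$ to be the identity matrix, which violates the last inequality. The tuple is therefore not achievable.

Now raise the uplink gains of $u_j$ and $v_j$ by one, for any single $j\in\{1,\dots,r\}$. The inequality indexed by $j$ disappears. Exchanging rows $j-1$ and $j$ of the identity then gives a feasible packing.

Any valid inequality for these gain orders that excludes the original tuple must therefore involve at least $r$ uplink cuts. Bounds that combine only a fixed number of cuts cannot describe the capacity region for all $K$.

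## VIII. Towards Arbitrary Traffic

Theorem 2 and the achievability part of Theorem 1 hold for all traffic. The necessity of (2) does not. A six-user downlink on which cyclic codes are suboptimal appears in [9]. The following example shows that, with unequal gains, one hub missing one cycle is already enough.

Take unit rates on the arcs $12,23,26,64,41,43,35,51$. This is the tournament of Section VI-C with two arcs subdivided. Its hubs are $2$ and $4$, and hub $4$ misses the cycle $(1,2,3,5)$. Let $n_6=m_5=7$, and let all other gains be $6$.

Here $s_2=t_2=1$. The only cycle inside $S_2$ is $(1,2,3,5)$, and the only cycle inside $T_2$ is $(1,2,6,4)$. They share the arc $12$, so (2) fails.

Consider the decoding matrix with the following rows, each indexed by its first term:
$$w_{12}+w_{23}+w_{26},\qquad w_{64}+w_{41}+w_{43},\qquad w_{26}+w_{64},\qquad w_{41}+w_{12},$$
$$w_{23}+w_{35},\qquad w_{43}+w_{35},\qquad w_{35}+w_{51},\qquad w_{51}+w_{12}.$$
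The first six rows sum to zero. So do the six columns other than those of $w_{26}$ and $w_{64}$. Hence the seven rows destined to $T_2$ and the seven columns sent by $S_2$ each have rank at most $6$, and the whole matrix has rank at most $7$. By Lemma 1, the tuple is achievable.

## IX. Conclusions

For any number of users and any gains, cycle packing characterizes the achievable tuples whose net traffic blocks are rings of trees or have at most four users. On this class, neither nonlinear coding nor adaptation at the users helps. The converse requires bounds that couple many cuts, and one such bound is already needed for four users with non-reciprocal gains. Outside the class, the rotating genie bound remains valid, but codes that combine several cycles can do better than any packing.

## Appendix A: Proof of Lemma 2

**Entropies.** For each code, let the messages be uniform on the set of tuples that are decoded correctly. Pass to a subsequence along which all joint entropies of messages and output sequences, divided by $N$, converge. Denote the limit by $H$.

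Decoding is now exact. The success probability is $2^{-o(N)}$, so $H$ of all the messages is their total rate. By subadditivity, the same is true of every subset of the messages.

Let $E$ be the set of unordered pairs of nodes, including the relay. Identify each arc of $D$ with its pair. For $e=\{i,j\}$, put $Z_e=(W_{ij},W_{ji})$. Extend $\sigma$ to relay pairs by $\sigma_{\{0,i\}}=R_{i0}$.

Let $Y^{(y)}$ be the output sequence of the strongest user in $T_y$. It determines the outputs of all users in $T_y$, including $Y^{(y+1)}$. For $A\subseteq D$, define
$$G_y(A)=\min_{I\subseteq E}\Big[H(Y^{(y)},Z_I)+\sum_{e\notin I}\sigma_e+\rho(A\setminus I)\Big],\qquad h_y(A)=G_y(A)-G_y(\emptyset).$$

**The chain property.** Each $G_y$ is nondecreasing, and $h_y(\{e\})\le\rho_e$. For $y\le y'$ we have
$$G_y(A)+G_{y'}(A')\ge G_y(A\cup A')+G_{y'}(A\cap A'). \tag{17}$$
To see this, take minimizers $I,I'$ on the left and use $I\cup I'$ and $I\cap I'$ on the right. The entropy terms compare by submodularity, and the $\sigma$ terms agree. The last terms satisfy
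$$\rho(A\setminus I)+\rho(A'\setminus I')\ge\rho\big((A\cup A')\setminus(I\cup I')\big)+\rho\big((A\cap A')\setminus(I\cap I')\big),$$
as one checks arc by arc.

Taking $y=y'$ in (17) shows that $h_y$ is a polymatroid. Taking $y'=y+1$ and the sets $J$ and $A\cup J$ gives the rest of (6).

**Decoding.** Let $v\in T_y$ and $A\supseteq D_v^+$. All the variables $Z_e$ at $v$ are functions of $Y^{(y)}$ and the messages sent by $v$. Adding all pairs at $v$ to $I$ therefore increases the entropy term by at most $\sum_{\{v,j\}\notin I}R_{vj}$.

The other two terms decrease by at least this amount. Indeed, $R_{vj}=\sigma_{vj}+\rho_{vj}$ if $v\to j$ is a net arc, and $R_{vj}=\sigma_{vj}$ otherwise. Thus any minimizer for $G_y(A)$ can be enlarged to contain all pairs at $v$. It follows that
$$h_y(D_v^-\mid D_v^+)=0\qquad(v\in T_y). \tag{18}$$

**The downlink.** Write $T=T_y$. By the preceding argument, $G_y(D)$ has a minimizer containing every pair that meets $T$. Also $H(Y^{(y)},Z_I)\ge\sum_{\{i,j\}\in I}(R_{ij}+R_{ji})$, and $R_{ij}+R_{ji}-\sigma_{ij}\ge\rho_{ij}$ on net arcs. Therefore
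$$G_y(D)-\sum_{e\in E}\sigma_e\ \ge\sum_{\{i,j\}\cap T\ne\emptyset}(R_{ij}+R_{ji}-\sigma_{ij})+\rho(D[V\setminus T]).$$
Let $O$ be the set of net arcs with head outside $T$. The right side equals $t_y+m^{(y)}+\rho(O)$. The choice $I=\emptyset$ gives $G_y(\emptyset)\le m^{(y)}+\sum_{e\in E}\sigma_e$. Hence $h_y(D)\ge t_y+\rho(O)$.

Put $F=D[T]$. For $v\in T$, (18) gives $h_y(D_v)=h_y(D_v^+)\le h_y(F_v^+)+\rho(D_v^+\setminus F)$. Consequently,
$$h_y(D)\le h_y(F)+\sum_{v\in T}\big[h_y(D_v)-h_y(F_v)\big]+\rho(D[V\setminus T])\le\Theta_{h_y}(F)+\rho(O).$$
This proves the bound on $t_y$.

**The uplink.** Write $S=S_x$. Let $W'$ be all the messages sent by nodes outside $S$, including the relay. Together with the past of $Y_0$, they determine the current inputs of all these nodes. The users in $S$ affect only $n^{(x)}$ levels, so the chain rule gives $H(Y_0\mid W')\le n^{(x)}$.

Let $I$ consist of all pairs not contained in $S$. Every node outside $S$ decodes correctly, so $(Y^{(1)},Z_I)$ is a function of $(Y_0,W')$. Thus
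$$G_1(D\setminus D[S])\le H(W')+n^{(x)}+\sigma(S).$$
On the other hand, $I=E$ is a minimizer for $G_1(D)$, so $G_1(D)$ is the total rate. Subtracting gives $h_1(D[S]\mid D\setminus D[S])\ge s_x$. By (18), the terms subtracted in $\Theta_{h_1}(D[S]\mid D\setminus D[S])$ all vanish. This proves the bound on $s_x$. ∎

## Appendix B: Proof of Lemma 3

(a) Order the users so that every arc of $F\setminus L$ leads to an earlier user. Each arc leaving $v$ is then in $L$ or enters an earlier user. The chain rule gives $h(F)\le h(L)+\sum_vh(F_v^-\mid F_v^+)$.

(b) Let $F=F'\cup F''$. Let $v$ be the common user, or any user if there is none. Write
$$\Theta_h(F)=h(F\mid F_v)+h(F_v^+)-\sum_{z\ne v}h(F_z^-\mid F_z^+).$$
The sum splits exactly between $F'$ and $F''$. Submodularity gives $h(F\mid F_v)\le h(F'\mid F'_v)+h(F''\mid F''_v)$. The term $h(F_v^+)$ is also at most the sum of its two counterparts.

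(c) Put $F''=F[\Omega]$. For $v\in\Omega$, let $J_v$ be the arcs of $F$ entering $v$ from outside $\Omega$. No arc leaves $\Omega$, so
$$h(F_v^-\mid F_v^+)=h\big((F'')_v^-\mid(F'')_v^+\big)+h(J_v\mid F''_v)\qquad(v\in\Omega).$$
For $v\notin\Omega$, we have
$$h(F_v^-\mid F_v^+)\ge h\big((F')_v^-\mid(F')_v^+\cup(F\setminus F')\big).$$
Finally,
$$h(F)\le h(F'')+\sum_{v\in\Omega}h(J_v\mid F''_v)+h(F'\mid F\setminus F').$$
Subtract the first two relations, summed over the users, from the third. ∎

## Appendix C: Proof of Lemma 4

Order the strong components of $D$ so that arcs between components lead to earlier components. For a block $B$, let $J_B$ be the set of arcs whose heads lie in components before that of $B$. The blocks of a component can be ordered so that each shares at most one user with the union of its predecessors.

Apply Lemma 3(c) to the components in turn, and then Lemma 3(b) to their blocks. For every $F\subseteq D$ and every polymatroid $h$, this gives
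$$\Theta_h(F)\le\sum_B\Theta_h(F\cap B\mid F\cap J_B). \tag{19}$$

Take the chain from Lemma 2, and put $h^B_y=h_y(\,\cdot\mid J_B\cap D[T_y])$. The conditioning set shrinks as $y$ grows, so these polymatroids again form a chain. Define
$$s^B_x=\Theta_{h^B_1}\big(B[S_x]\ \big|\ D\setminus D[S_x]\big),\qquad t^B_y=\Theta_{h^B_y}\big(B[T_y]\big).$$
Lemma 2 and (19) give the required bounds on the sums of the demands. For the sets $B[S_x]$ and $B[T_y]$, condition (9) holds by definition. Condition (8) follows from Lemma 3(a) by dropping part of the conditioning.

Now let $B$ be a ring of trees. It remains to verify (8) and (9) for the smaller sets $B\langle S_x\rangle$ and $B\langle T_y\rangle$.

For (8), no arc of $B[S_x]$ leaves the set of dead users, and these users span no cycle. Lemmas 3(c) and 3(a) give
$$s^B_x\le\Theta_{h^B_1}\big(B\langle S_x\rangle\ \big|\ (D\setminus D[S_x])\cup(B\setminus B\langle S_x\rangle)\big)\le h^B_1\big(L\ \big|\ B\setminus B\langle S_x\rangle\big)$$
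for every $L$ that meets all cycles of $B\langle S_x\rangle$.

For (9), if $B[T_y]$ is acyclic, then $t^B_y\le0$ and $B\langle T_y\rangle=\emptyset$. Otherwise every hub is live. Let $F_k$ be the set of arcs of $B[T_y]$ with a dead head in $V_k$.

The tail of such an arc is $v_k$ or a dead user of $V_k$. Every arc of $B[T_y]$ leaving a dead user of $V_k$ also belongs to $F_k$. So $F_k$ shares at most the user $v_k$ with the rest of $B[T_y]$. It is acyclic, because none of its heads is a hub. By Lemmas 3(b) and 3(a), deleting $F_k$ cannot decrease $\Theta_{h^B_y}$. Deleting all the $F_k$ leaves $B\langle T_y\rangle$, which proves (9). ∎

## References

[1] A. S. Avestimehr, S. N. Diggavi, and D. N. C. Tse, "Wireless network information flow: A deterministic approach," *IEEE Trans. Inf. Theory*, vol. 57, no. 4, 2011.

[2] A. A. Zewail, Y. Mohasseb, M. Nafie, and H. El Gamal, "Using network coding to achieve the capacity of deterministic relay networks with relay messages," arXiv:1404.4761.

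[3] A. S. Avestimehr, M. A. Khajehnejad, A. Sezgin, and B. Hassibi, "Capacity region of the deterministic multi-pair bi-directional relay network," in *Proc. IEEE Inf. Theory Workshop*, 2009.

[4] M. Mokhtar, Y. Mohasseb, M. Nafie, and H. El Gamal, "On the deterministic multicast capacity of bidirectional relay networks," in *Proc. IEEE Inf. Theory Workshop*, 2010.

[5] A. Chaaban and A. Sezgin, "The capacity region of the linear shift deterministic Y-channel," arXiv:1106.3402.

[6] A. A. Zewail, M. Nafie, Y. Mohasseb, and H. El Gamal, "The deterministic multicast capacity of 4-node relay networks," arXiv:1304.4464.

[7] A. A. Zewail, Y. Mohasseb, M. Nafie, and H. El Gamal, "The deterministic capacity of relay networks with relay private messages," arXiv:1308.1761.

[8] A. Chaaban and A. Sezgin, "Cyclic communication and the inseparability of MIMO multi-way relay channels," arXiv:1510.03380.

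[9] M. J. Neely, A. Saber Tehrani, and Z. Zhang, "Dynamic index coding for wireless broadcast networks," arXiv:1108.1977.

[10] H. Yu and M. J. Neely, "Duality codes and the integrality gap bound for index coding," arXiv:1307.2295.

[11] C. Meng, M. Chen, and A. Markopoulou, "On routing-optimal network for multiple unicasts," arXiv:1401.8244.

[12] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

[13] M. Gadouleau and S. Riis, "Graph-theoretical constructions for graph entropy and network coding based communications," arXiv:1010.2619.

[14] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.
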